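\documentclass[11pt,twoside]{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{exa}[thm]{Example}

\title{\bf On the condition for a cherry-tree copula to be a truncated R-vine copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cherry-tree copulas and truncated R-vine copulas both reduce a high-dimensional dependence model by means of conditional independences. The main theorem of Kov\'acs and Sz\'antai (2016) states that a $k$ order cherry-tree copula is a truncated R-vine copula if and only if its separators form a $(k-1)$ order cherry-tree. We show that this condition is necessary but not sufficient, so the theorem cannot be proved as stated. On $d$ variables it is true exactly when $k\le 3$ or $d\le k+4$. We give a short, self-contained proof of a corrected theorem for all $k$ and $d$: a cherry-tree is a truncated R-vine if and only if no three of its clusters form a triangle. Equivalently, its separators must themselves form a truncated R-vine. The proof is an algorithm which builds the lower trees. Finally we show that no fixed increase of the truncation level rescues the original statement.
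\end{abstract}

\section{Introduction}

A copula describes the dependence in a random vector apart from its univariate marginals. Regular vines (R-vines), studied in Bedford and Cooke (2002) and brought into statistical practice in Aas et al.\ (2009), build a copula from bivariate pieces placed on a sequence of trees. The truncated R-vines of Brechmann et al.\ (2012) keep only the first few trees. The last tree kept is a junction tree of a special kind, called a cherry-tree. The question of this paper is which cherry-trees arise in this way.

The paper Kov\'acs and Sz\'antai (2016) proposes the following answer as its Theorem 3.8. (We refer throughout to the arXiv version of April 2016.)
\begin{quote}
{\bf (KS)} A $k$ order cherry-tree is a truncated R-vine at level $k$ exactly when its separators are the clusters of a $(k-1)$ order cherry-tree.
\end{quote}
We call the latter property the \emph{separator condition}. Related conditions are discussed in Hob\ae k Haff et al.\ (2016), and in Pfeifer and Kov\'acs (2022) the cherry-trees satisfying it are called regular.

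\emph{Statement (KS) is false.} Example \ref{ex:main} is a counterexample with six clusters. We therefore prove what is true of it, namely necessity in all cases and sufficiency in exactly the range where it holds, together with a corrected equivalence which has no restriction on $k$ or $d$.

The closest valid result is in Zhu and Kurowicka (2022), where vines with patterns of conditional independence are related to strongly chordal graphs. A second route to it is given in Tran and Tsujie (2023) and Tran et al.\ (2024). That route uses the clique structure of strongly chordal graphs, lemmas for merging and gluing edge-labeled graphs, and a correspondence between such graphs and vines. The equivalence of (a) and (b) in our Theorem \ref{thm:main} is the cherry-tree case of this known connection, and we do not claim it as a new statement.

The forbidden configurations which we use are also old. Set systems without triangles were studied in Anstee (1980), and sequences of trees were used in Lehel (1985) to describe set systems without special cycles. In Tran et al.\ (2026) complete R-vines are identified with extremal triangle-free matrices. The idea of building the lower trees from the separators is that of the Backward Algorithm of Kov\'acs and Sz\'antai (2016).

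Our contribution is a direct proof of the characterization, and the analysis of (KS). The proof rests on two lemmas of a few lines each, one which cuts a link of a tree and one which attaches a leaf. It needs no theory of chordal graphs, no labelings and no merging of vines, and its constructive half needs only the absence of triangles.

The second section fixes the concepts and reduces the question about copulas to a question about trees. The third section contains the counterexample, the characterization with its algorithm, and the exact range of (KS). The fourth section deals with raising the truncation level, and the last one gives the conclusions.

\section{Preliminaries}

\subsection{Cherry-tree, cluster, separator}

The elements of $V=\{1,\ldots,d\}$ are called \emph{vertices}. The nodes of our trees are called \emph{clusters} and their edges \emph{links}. In examples we write $124$ for $\{1,2,4\}$.

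\begin{defn}
A \emph{$k$ order cherry-tree} on $V$ is a tree whose clusters are distinct $k$-element sets with union $V$, such that
\begin{itemize}
\item linked clusters have $k-1$ common vertices;
\item a vertex lying in two clusters lies in every cluster on the path between them (running intersection property).
\end{itemize}
The intersection of two linked clusters is a \emph{separator}.
\end{defn}

We use three immediate consequences of the running intersection property.

\begin{itemize}
\item[(F1)] The cherry-trees are the trees grown from one cluster by repeatedly attaching a leaf, obtained from its neighbor by exchanging one vertex for a vertex not used before. Indeed, such a step preserves both requirements. Conversely, number the clusters so that each after the first is linked to exactly one earlier cluster. Whatever it shares with earlier clusters then lies in that neighbor. In particular there are $d-k+1$ clusters.

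\item[(F2)] A set contained in two clusters $K\neq L$ is contained in the separator of the first link on the path from $K$ to $L$. So the separators are precisely the $(k-1)$-element sets lying in at least two clusters.

\item[(F3)] The paths joining three clusters in pairs have a common cluster, their \emph{median}. It contains every vertex which lies in at least two of the three.
\end{itemize}

\subsection{Truncated R-vine as a sequence of cherry-trees}

We use the description of vines in Definition 2.10 of Kov\'acs and Sz\'antai (2016).

\begin{defn}\label{def:vine}
A $(k-1)$ order cherry-tree $T'$ is a \emph{predecessor} of a $k$ order cherry-tree $T$ if the clusters of $T$ are exactly the unions $A\cup B$ of the links $AB$ of $T'$. We call $T$ a \emph{truncated R-vine at level $k$} if there are cherry-trees $T_1,\ldots,T_k=T$, each a predecessor of the next. Here $T_1$ is an arbitrary tree on the singletons, and $T_k$ is the \emph{top tree}.
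\end{defn}

As in (KS), the level is the order of the top tree. Counting the trees which carry pair-copulas gives one less. Theorem \ref{thm:level} will show that the failure of (KS) does not depend on this convention.

\begin{lem}\label{lem:cut}
Let $AB$ be a link of a cherry-tree, with $A=S\cup\{a\}$ and $B=S\cup\{b\}$, where $S=A\cap B$. There is no sequence $a=w_0,w_1,\ldots,w_r=b$ of vertices outside $S$ in which every two consecutive vertices lie in the union of a link other than $AB$.
\end{lem}

\begin{proof}
Deleting $AB$ splits the tree into two parts. By the running intersection property, a vertex outside $S$ occurs in only one part. Every other link lies within one part, so all the $w_i$ would occur in the same part. But $a$ and $b$ occur in different parts.
\end{proof}

The case $r=1$ says that no other link has both $a$ and $b$ in its union. Thus, if $T'$ is a predecessor of $T$, the links of $T'$ correspond one-to-one to the clusters of $T$. Moreover, for every link $AB$ of $T'$,
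\begin{equation}\label{eq:prox}
\text{a separator of $T$ contained in $A\cup B$ equals $A$ or $B$,}
\end{equation}
because it also lies in another cluster and so misses $a$ or $b$.

\begin{rem}\label{rem:join}
By (\ref{eq:prox}), linked clusters of $T$ come from links of $T'$ with a common end. This is the proximity condition of Bedford and Cooke (2002). Conversely, take any tree on the links of a cherry-tree $T'$ which satisfies the proximity condition. Number its nodes $e_1,e_2,\ldots$ so that each after the first is adjacent to exactly one earlier node. Then $e_1,\ldots,e_{j-1}$ form a subtree of $T'$, and $e_j=AB$ has one end $A$ in common with its earlier neighbor and the other end $B$ outside this subtree. The vertex of $B\setminus A$ occurs nowhere in the subtree. By (F1) the unions of the links form a cherry-tree with predecessor $T'$. We say that it is obtained by \emph{joining neighbors}. So Definition \ref{def:vine} agrees with the usual one.
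\end{rem}

\subsection{Cherry-tree copula, truncated R-vine copula}

Let $c$ be a copula density with marginals $c_D$ for $D\subseteq V$, and put $c_\emptyset=1$. Identities between densities are meant almost surely under $c$. We call $c$ a \emph{cherry-tree copula on $T$} if it equals
\[
c^T=\frac{\prod_{K\text{ cluster of }T}c_K}{\prod_{KL\text{ link of }T}c_{K\cap L}}.
\]
For a link $AB$ as in Lemma \ref{lem:cut}, the conditional pair-copula density, evaluated at the two conditional distribution functions, is
\[
c_{a,b|S}=\frac{c_{A\cup B}\,c_{A\cap B}}{c_A\,c_B}.
\]
It may depend on the conditioning variables. We call $c$ a \emph{truncated R-vine copula at level $k$} if, for some sequence as in Definition \ref{def:vine}, it is the product of these factors over the links of $T_1,\ldots,T_{k-1}$.

The independence copula belongs to every tree, so (KS) has to be read as a statement about the tree, or about all copulas on it. The next lemma shows that these two readings agree.

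\begin{lem}\label{lem:cop}
Let $T$ be a $k$ order cherry-tree.
\begin{enumerate}
\item If $T$ is a truncated R-vine at level $k$, then every cherry-tree copula on $T$ is a truncated R-vine copula at level $k$.
\item There is a Gaussian cherry-tree copula on $T$ with the following property. If it is a truncated R-vine copula with top tree $U$, then every cluster of $T$ lies in a cluster of $U$. If $U$ has order $k$, then $T$ is a truncated R-vine at level $k$.
\end{enumerate}
\end{lem}

\begin{proof}
1. Let $j<k$. By (\ref{eq:prox}) the separators of $T_{j+1}$ are clusters of $T_j$. By (F2) and (\ref{eq:prox}), the clusters of $T_{j+1}$ containing a cluster $A$ of $T_j$ are exactly the unions of the $\deg A$ links at $A$. They form a subtree, so $A$ is the separator of $\deg A-1$ links. Taking products over the links and clusters of $T_j$, we get
\[
c^{T_{j+1}}=\frac{\prod_{AB}c_{A\cup B}}{\prod_A c_A^{\deg A-1}}
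=c^{T_j}\prod_{AB}\frac{c_{A\cup B}\,c_{A\cap B}}{c_A\,c_B}.
\]
Since $c^{T_1}=1$, the claim follows.

2. Put $\Omega_{uu}=d$. For $u\ne v$ put $\Omega_{uv}=-1$ if $u$ and $v$ lie in a common cluster of $T$, and $\Omega_{uv}=0$ otherwise. The matrix $\Omega$ is strictly diagonally dominant, hence positive definite. The centered normal density $f$ with precision matrix $\Omega$ is a product of functions of the clusters. Integrating out the new vertices of (F1) in reverse order gives $f=\prod_K f_K/\prod_{KL}f_{K\cap L}$. Dividing by the univariate marginals shows that the copula of $f$ is a cherry-tree copula on $T$.

Suppose it is a truncated R-vine copula with top tree $U$. Then $f$ is a product of smooth positive functions of the clusters of $U$. So $\partial^2\log f/\partial x_u\partial x_v=-\Omega_{uv}$ vanishes unless $u$ and $v$ lie in a common cluster of $U$. For a cluster $K$ of $T$, the subtrees of $U$ occupied by the vertices of $K$ therefore intersect pairwise. Pairwise intersecting subtrees of a tree have a common node, and this node contains $K$. If $U$ has order $k$, then $T$ and $U$ have the same $d-k+1$ clusters, hence the same predecessors.
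\end{proof}

\section{Truncated R-vine as a cherry-tree without triangles}

We begin with the counterexample to (KS).

\begin{exa}\label{ex:main}
The tree on the left is a $4$ order cherry-tree on nine vertices. Its separators form the $3$ order cherry-tree on the right, so the separator condition holds.
\[
\begin{array}{ccccc}
1247 & & 2358 & & 1369\\
| & & | & & |\\
1234 & - & 1235 & - & 1236
\end{array}
\qquad\qquad
\begin{array}{ccccc}
 & & 235 & & \\
 & & | & & \\
124 & - & 123 & - & 136
\end{array}
\]
Suppose the left tree is the top tree of a sequence $T_1,\ldots,T_4$. By (\ref{eq:prox}) the sets $124$, $123$, $235$, $136$ are clusters of $T_3$. By (F2) the sets $12$, $23$, $13$ are separators of $T_3$, so by (\ref{eq:prox}) they are clusters of $T_2$. Then they are links of the tree $T_1$, which is impossible. By Lemma \ref{lem:cop}, some Gaussian copula on the left tree is not a truncated R-vine copula at level $4$.
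\end{exa}

The obstruction is already visible in the clusters $1247$, $2358$ and $1369$.

\begin{defn}
The sets $K_1,\ldots,K_n$, $n\ge3$, form a \emph{special cycle} on the distinct vertices $v_1,\ldots,v_n$ if
\[
K_i\cap\{v_1,\ldots,v_n\}=\{v_i,v_{i+1}\}\qquad(i=1,\ldots,n;\ v_{n+1}=v_1).
\]
For $n=3$ it is called a \emph{triangle}. A cherry-tree has a special cycle if some of its clusters form one.
\end{defn}

If an intersection of clusters contains two given vertices and misses a third, then so does one of those clusters. Hence
\begin{equation}\label{eq:int}
\text{if intersections of clusters of $T$ form a triangle, then $T$ has a triangle.}
\end{equation}

\begin{lem}\label{lem:leaf}
Let $T$ be a $k$ order cherry-tree, $k\ge2$. In every cluster $K$ choose two distinct $(k-1)$-element subsets, so that each separator contained in $K$ is one of them, and link the two. The resulting graph, with equal sets identified, is a predecessor of $T$.
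\end{lem}

\begin{proof}
Grow $T$ as in (F1). The two subsets of the first cluster form a cherry-tree. Each later cluster is $S\cup\{v\}$, where $v$ is new and $S$ is a separator contained in an earlier cluster. So $S$ is chosen in both clusters and is already present. The other chosen subset arises from $S$ by exchanging one vertex for $v$. Thus the graph also grows as in (F1), and the unions of its links are the clusters of $T$.
\end{proof}

\begin{thm}\label{thm:main}
For a $k$ order cherry-tree $T$ the following are equivalent:
\begin{itemize}
\item[\rm(a)] $T$ is a truncated R-vine at level $k$;
\item[\rm(b)] $T$ has no special cycle;
\item[\rm(c)] $T$ has no triangle.
\end{itemize}
\end{thm}

\begin{proof}
(a)$\Rightarrow$(b). We show that a special cycle $K_1,\ldots,K_n$ of $T$ passes to any predecessor $T'$. Let $K_1=A\cup B$ for a link $AB$ of $T'$. Suppose neither $A$ nor $B$ contains both $v_1$ and $v_2$. Then $v_1,v_2$ are the two vertices of $K_1$ outside $A\cap B$, and $A\cap B$ contains no $v_i$. The sequence $v_2,v_3,\ldots,v_n,v_1$ now contradicts Lemma \ref{lem:cut}. So $K_1$ can be replaced in the cycle by $A$ or by $B$, and likewise for every $K_i$. Descending to $T_1$ we would get a special cycle of singletons, which is impossible.

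The implication (b)$\Rightarrow$(c) is trivial.

(c)$\Rightarrow$(a). For $k=1$ there is nothing to prove. By induction it suffices to find, for $k\ge2$, a predecessor without triangles. If $T$ is a single cluster, link any two of its $(k-1)$-element subsets. Otherwise every cluster $K$ contains one or two separators, since three separators $K\setminus\{x\}$, $K\setminus\{y\}$, $K\setminus\{z\}$ would form a triangle, contrary to (\ref{eq:int}).

\begin{alg}\label{alg:back}
{\bf Corrected backward step.}

\emph{Input}: a $k$ order cherry-tree $T$ without triangles, $2\le k<d$.

\emph{Output}: a predecessor $T'$ without triangles.
\begin{itemize}
\item Step 1. For each separator $S$ fix a $(k-2)$-element subset $R(S)$. If $S$ is the only separator of $T$, take any such subset. Otherwise take $R(S)=S\cap S'$, where $S'\neq S$ is a separator lying in a common cluster with $S$.
\item Step 2. For each cluster containing two separators, link these two. For each cluster $S\cup\{v\}$ whose only separator is $S$, link $S$ to $R(S)\cup\{v\}$.
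\end{itemize}
\end{alg}

The set $S'$ exists: walk in $T$ from a link with separator $S$ towards a link with another separator, and stop at the first change. By Lemma \ref{lem:leaf} the output $T'$ is a predecessor of $T$.

Suppose $T'$ has a triangle on a set $W$ of three vertices. By (F2), a vertex $v$ of Step 2 lies in only one cluster of $T$, hence in only one cluster of $T'$, so $v\notin W$. Each member of the triangle therefore meets $W$ in the same set as some $S$ or $R(S)$ does. If there is only one separator, this allows only two different intersections with $W$, whereas three are needed. Otherwise all the sets $S$ and $R(S)$ are intersections of clusters of $T$, and (\ref{eq:int}) gives a triangle in $T$. Both cases are contradictory.
\end{proof}

\begin{rem}
Join two vertices when they lie in a common cluster of $T$. The clusters are the maximal cliques of this graph. By Farber (1983), a graph is strongly chordal if and only if its maximal cliques have no special cycle. This identifies (b) with the condition of Zhu and Kurowicka (2022). The identification is not used in any proof here.
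\end{rem}

We now return to the separator condition. It turns out to describe exactly one backward step. Condition (ii) below is the one in Lemma 3.13 of Kov\'acs and Sz\'antai (2016).

\begin{lem}\label{lem:one}
For a $k$ order cherry-tree $T$ with $2\le k<d$ the following are equivalent:
\begin{itemize}
\item[\rm(i)] $T$ has a predecessor;
\item[\rm(ii)] no cluster contains more than two separators;
\item[\rm(iii)] the separators are the clusters of a $(k-1)$ order cherry-tree on their union.
\end{itemize}
The separators of $T$ are exactly the non-leaf clusters of any predecessor.
\end{lem}

\begin{proof}
Let $T'$ be a predecessor. A separator lies in at least two clusters of $T$, so by (\ref{eq:prox}) it is an end of at least two links of $T'$. Conversely, a non-leaf cluster of $T'$ lies in two clusters of $T$, so it is a separator by (F2). The non-leaf clusters form a subtree of $T'$, which gives (i)$\Rightarrow$(iii).

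Assume (iii), and suppose a cluster $K$ contains three separators. Every vertex of $K$ lies in at least two of them. Their median in the tree of separators then contains $K$, although it has only $k-1$ elements. Thus (iii)$\Rightarrow$(ii). Finally, (ii)$\Rightarrow$(i) is Lemma \ref{lem:leaf}.
\end{proof}

\begin{thm}\label{thm:sep}
Let $2\le k<d$.
\begin{enumerate}
\item A $k$ order cherry-tree is a truncated R-vine at level $k$ if and only if its separators are the clusters of a truncated R-vine at level $k-1$ on their union. In particular, the separator condition is always necessary.
\item Statement {\rm(KS)} holds for all $k$ order cherry-trees on $d$ vertices if and only if $k\le3$ or $d\le k+4$.
\end{enumerate}
\end{thm}

\begin{proof}
We first note that \emph{$T$ has a triangle if and only if its separators contain one}. One direction is (\ref{eq:int}). For the other, let the clusters $K_1,K_2,K_3$ form a triangle on $v_1,v_2,v_3$. Their median contains all three vertices. Along the path from the median to $K_1$ the vertices $v_1,v_2$ are kept and $v_3$ is lost. So some separator contains $v_1,v_2$ and misses $v_3$. The paths to $K_2$ and $K_3$ give the other two members.

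1. If $T$ is a truncated R-vine, its separators form a cherry-tree by Lemma \ref{lem:one}. Whenever they do, Theorem \ref{thm:main} and the observation above show that this tree is a truncated R-vine exactly when $T$ is.

2. Suppose $T$ satisfies the separator condition but is not a truncated R-vine. Then three separators form a triangle. By Lemma \ref{lem:one} they are non-leaf clusters of a predecessor $T'$. Their median $M$ in $T'$ contains all three vertices of the triangle, so $k-1\ge3$ and $M$ differs from the three separators. These therefore lie in three different components of $T'-M$. As they are not leaves, each of these components has at least two clusters. Hence $T'$ has $d-k+2\ge7$ clusters. So $k\ge4$ and $d\ge k+5$.

Conversely, let $k\ge4$ and $d\ge k+5$. Add the same set $Z$ of $k-4$ new vertices to every cluster of Example \ref{ex:main}. Then attach $d-k-5$ further leaves with separator $\{1,2,3\}\cup Z$. The separators still form a cherry-tree, and the triangle on $1,2,3$ remains.
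\end{proof}

\begin{rem}
The original Backward Algorithm assumes that the separator condition can be handed down to the tree it constructs. In Example \ref{ex:main} no choice achieves this. Even for a truncated R-vine the choice in Step 1 matters. Delete $1369$ from the example; what remains is a truncated R-vine by Theorem \ref{thm:sep}. For the leaf $1236$, Algorithm \ref{alg:back} links $123$ to $126$ or to $236$. The third possibility, $136$, would create a triangle with $124$ and $235$.
\end{rem}

\section{Raising the truncation level}

Theorem 4.1 of Kov\'acs and Sz\'antai (2016) asserts that joining neighbors turns every cherry-tree into a truncated R-vine. By Lemma \ref{lem:one} the result does satisfy the separator condition. However, Example \ref{ex:main} itself is obtained by joining neighbors in the $3$ order cherry-tree with the three arms
\[
123-124-147,\qquad 123-235-258,\qquad 123-136-369.
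\]
So that assertion fails too. In fact no fixed level is enough.

\begin{thm}\label{thm:level}
For every $m\ge4$ there is a Gaussian cherry-tree copula of order $3$ which is not a truncated R-vine copula at any level up to $m$. There is also such a copula on a $4$ order cherry-tree which satisfies the separator condition.
\end{thm}

\begin{proof}
Start with the pair $\{1,2\}$, of generation $0$. For $g=0,\ldots,m-2$ and each pair $\{u,v\}$ of generation $g$, take $m-1$ new vertices $w$. For each of them create the cluster $\{u,v,w\}$ and the pairs $\{u,w\}$, $\{v,w\}$ of generation $g+1$. Every cluster after the first can be attached to an earlier one containing $u$ and $v$. By (F1) we get a $3$ order cherry-tree $H$. Joining neighbors in $H$ gives a $4$ order cherry-tree $T$ which satisfies the separator condition, and every cluster of $H$ lies in a cluster of $T$.

Take the copula of Lemma \ref{lem:cop} on $H$ or on $T$. Suppose it is a truncated R-vine copula whose top tree $U$ has order at most $m$. Then every cluster of $H$ lies in a cluster of $U$, and $U$ has no triangle by Theorem \ref{thm:main}. For each of our pairs let $[uv]$ be the intersection of all clusters of $U$ containing $u$ and $v$. It has at most $m$ elements.

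Let $\{u,v\}$ have generation $g\le m-2$. At least one of its $m-1$ vertices $w$ lies outside $[uv]$. By (\ref{eq:int}) the sets $[uv]$, $[uw]$, $[vw]$ do not form a triangle, so $v\in[uw]$ or $u\in[vw]$. By symmetry assume $v\in[uw]$. Then every cluster of $U$ containing $u,w$ contains $u,v$, and so
\[
[uw]\supseteq[uv]\cup\{w\}.
\]
Thus some pair of generation $g+1$ has a strictly larger set. Starting from $\{1,2\}$ we reach, after $m-1$ steps, a set with at least $m+1$ elements. This is a contradiction.
\end{proof}

\section{Conclusions}

The separator condition decides whether a cherry-tree has one predecessor, but not whether the descent can be continued to the first tree. It characterizes truncated R-vines only for $k\le3$ or $d\le k+4$. In general the right condition is the absence of a triangle. A triangle passes to every predecessor, while a cherry-tree without triangles has a predecessor without triangles.

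The proposal of Kov\'acs and Sz\'antai to fit the top tree first therefore remains available, provided that the search is restricted to cherry-trees without triangles. Repeated use of Algorithm \ref{alg:back} then supplies the lower trees, and Lemma \ref{lem:cop} supplies the pair-copula decomposition. Without this restriction, the truncation level needed cannot be bounded in terms of the order of the cherry-tree.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Aas, K., Czado, C., Frigessi, A. and Bakken, H. (2009). Pair-copula constructions of multiple dependence. \emph{Insurance Math. Econom.} 44, 182--198.
\item Anstee, R. P. (1980). Properties of $(0,1)$-matrices with no triangles. \emph{J. Combin. Theory Ser. A} 29, 186--198.
\item Bedford, T. and Cooke, R. M. (2002). Vines -- a new graphical model for dependent random variables. \emph{Ann. Statist.} 30, 1031--1068.
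\item Brechmann, E. C., Czado, C. and Aas, K. (2012). Truncated regular vines in high dimensions with application to financial data. \emph{Canad. J. Statist.} 40, 68--85.
\item Farber, M. (1983). Characterizations of strongly chordal graphs. \emph{Discrete Math.} 43, 173--189.
\item Hob\ae k Haff, I., Aas, K., Frigessi, A. and Lacal, V. (2016). Structure learning in Bayesian networks using regular vines. \emph{Comput. Statist. Data Anal.} 101, 186--208.
\item Kov\'acs, E. and Sz\'antai, T. (2016). On the connection between cherry-tree copulas and truncated R-vine copulas. arXiv:1604.03269. A later version appeared in \emph{Kybernetika} 53 (2017), 437--460.
\item Lehel, J. (1985). A characterization of totally balanced hypergraphs. \emph{Discrete Math.} 57, 59--65.
\item Pfeifer, D. and Kov\'acs, E. A. (2022). Matrix and graph representations of vine copula structures. arXiv:2205.04783.
\item Tran, H. M., Tran, T. N. and Tsujie, S. (2024). Vines and MAT-labeled graphs. \emph{Forum Math. Sigma} 12; arXiv:2311.17793.
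\item Tran, H. M., Tran, T. N. and Tsujie, S. (2026). An axiomatic framework from splitting and merging in MAT-labeled graphs, vines, and single-peaked domains. arXiv:2605.20629.
\item Tran, T. N. and Tsujie, S. (2023). MAT-free graphic arrangements and a characterization of strongly chordal graphs by edge-labeling. \emph{Algebr. Comb.} 6, 1447--1467.
\item Zhu, K. and Kurowicka, D. (2022). Regular vines with strongly chordal pattern of (conditional) independence. \emph{Comput. Statist. Data Anal.} 172, 107461.
\end{list}}

\end{document}
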